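\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Beating $1-\frac1e$ for Multi-Antennae Largest Weight Data Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile client with $\delta$ antennae listens to weighted data items broadcast on $m$ channels, and an antenna loses one time slot whenever it changes channel. The $\delta$-antennae largest weight data retrieval ($\delta$ALWDR) problem asks for schedules that download distinct items of maximum total weight. The best approximation ratio known to us is $1-\frac1e-\epsilon$, due to Lu, Shi, Wu and Fu for one antenna and to Guo, Shen and Zhu for general $\delta$.

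We show that $1-\frac1e\approx0.6321$ is not the limit. We first give a deterministic polynomial-time algorithm of ratio $0.635$ for every $\delta$ and all nonnegative weights. It draws a primary and a backup schedule from a linear program, and uses the backup where the primary would download only duplicates. We then give a randomized polynomial-time algorithm of expected ratio $\frac34-O(\delta^{-1/3})$, which is better when the number of antennae is large. It combines Poisson sampling with the rounding of a fractional matching. Finally, we observe that the ratio cannot tend to $1$ as $\delta$ grows unless ${\cal P}={\cal NP}$. The improvements concern the ratio only, and the running time of the first algorithm is a polynomial of very high degree.
\end{abstract}

\section{Introduction}

In wireless data broadcast, a base station transmits public data on several parallel channels, and each client picks up the items that it wants. One transmission serves all listeners, so the scheme scales well. The price is that a client must adapt to a program that it does not control. Once an index has told it when and where the items will appear, the client has to decide which channel each antenna should follow at each moment. This task is called data retrieval. It is hard because an item may appear many times, only one copy is useful, and changing channel takes time.

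\subsection{Problem Statement}

There are $n$ items with rational weights $w_i\ge0$, $m$ channels and $T$ time slots. A channel carries at most one item in each slot. A \textbf{cell} is a channel--slot pair that carries an item. A \textbf{schedule} is a set of cells in which no two cells share a slot, and any two cells in adjacent slots lie on the same channel. The $\delta$ALWDR problem \cite{GSZ} is to choose $\delta$ schedules that maximize the total weight of the distinct items in them. We denote the optimum by $\OPT$. We assume $\delta\le m$, since $m$ antennae can download everything.

A \textbf{configuration} is a schedule, possibly empty, whose cells carry distinct items. For a configuration $P$ we write $i\in P$ if $P$ carries item $i$, and $w(P)$ for the weight of its items. We write $a^+=\max\{a,0\}$.

Following \cite{GSZ}, a slot without cells is \textbf{vacant}. An instance is \textbf{$\gamma$-separated} if vacant slots divide it into \textbf{segments} of at most $\gamma$ slots, and $\delta$A$\gamma$LWDR is the problem on such instances. Schedules in different segments never conflict.

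For a ratio that does not depend on $\delta$, it is enough to treat one antenna. The short proof is in the appendix.

\begin{prop}\label{prop:one}
An instance of $\delta$ALWDR can be transformed in polynomial time into a one-antenna instance, so that solutions correspond to solutions of the same weight.
\end{prop}

\subsection{Related Works}

For one antenna, Lu, Shi, Wu and Fu obtained ratio $\frac12$ by bipartite matching \cite{Lu12}, and later ratio $1-\frac1e-\epsilon$ \cite{Lu14}. The closest work to ours is that of Guo, Shen and Zhu \cite{GSZ}, whose main theorem gives ratio $1-\frac1e-\epsilon$ for every $\delta$. They vacate slots periodically, solve a linear program (LP), and round the segments independently. We start from the same framework. We know of no earlier ratio above $1-\frac1e$, even for $\delta=1$.

These analyses treat data retrieval as a maximum coverage problem, for which $1-\frac1e$ is optimal unless ${\cal P}={\cal NP}$ \cite{Feige}. The same factor has been beaten in other problems with more structure. Feige and Vondr\'ak \cite{FV} did so for submodular welfare with demand queries, and we borrow from them the idea of drawing two LP samples and combining them. Im, Li and Moseley \cite{ILM} did so for non-preemptive throughput maximization, where Armbruster, Grandoni, Tinguely and Wiese \cite{AGTW} recently obtained a better ratio by following configuration sampling with a matching step. These results do not address the conflicts caused by channel switching.

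Our second algorithm uses two further known ideas. Resolving contention by random arrival times is standard; see for example \cite{LS}. Rounding a fractional matching by merging matchings and cutting long alternating paths is due to Arora, Frieze and Kaplan \cite{AFK}, and was developed by Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}. We combine it with the argument of Beck and Fiala \cite{BF}.

\subsection{Our Technique and Main Results}

The first main result is a deterministic polynomial-time algorithm of ratio $0.635$ for every $\delta$ (Theorem~\ref{thm:main}). Independent rounding loses weight because it downloads some items twice and misses others. If an antenna would download duplicates in three consecutive slots, it can instead leave its channel, fetch a missing item, and return. A second LP sample, the backup, tells it which item to fetch.

The difficulty is correlation. Conditioning on an item being missing can make it unlikely that the three items in its way are duplicates. We bound this effect in terms of the segment length and the sum of the squared LP values of the item. The same sum measures how far plain independent rounding exceeds $1-\frac1e$. We therefore run plain rounding on long segments and rounding with backups on short ones, and show that the better result has the claimed ratio.

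The second main result is a randomized polynomial-time algorithm of expected ratio $\frac34-O(\delta^{-1/3})$ (Theorem~\ref{thm:many}). With many antennae, it is nearly enough to respect their number in expectation. Poisson sampling collects half of the LP value, and a matching on the remaining items collects another quarter. The hidden constant is large, so this bound exceeds $0.635$ only for large $\delta$.

Section II sets up the LP, and Section III analyzes rounding with backups. Section IV derives the ratio $0.635$. Section V treats many antennae, Section VI gives the hardness observation, and Section VII concludes.

\section{LP Formula and Independent Rounding}

In Sections II--IV there is one antenna, as Proposition~\ref{prop:one} allows.

\subsection{A Linear Programming Relaxation}

Vacate the slots of one residue class modulo $5000$, and call the intervals that remain \textbf{blocks}. As in \cite{GSZ}, introduce a variable $u_{G,P}\ge0$ for each block $G$ and each configuration $P$ inside $G$:
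\begin{equation}\label{eq:LP}
\max\sum_{G,P}w(P)u_{G,P}
\quad\text{s.t.}\quad
\sum_Pu_{G,P}=1\ \ \forall G,\qquad
\sum_G\sum_{P\ni i}u_{G,P}\le1\ \ \forall i .
\end{equation}
There are at most $(m+1)^{4999}$ variables per block, so the LP has polynomial size. We solve it for every residue class and keep the best solution. Put
\[
X_{iG}=\sum_{P\ni i}u_{G,P},\qquad Y_i=\sum_GX_{iG}\le1,\qquad H_i=\sum_GX_{iG}^2 .
\]
An optimal schedule may be assumed to carry distinct items, and some residue class holds at most $\frac1{5000}$ of its weight. Hence
\begin{equation}\label{eq:LPvalue}
\sum_iw_iY_i\ge0.9998\,\OPT .
\end{equation}

\subsection{Independent Rounding}

\begin{lem}\label{lem:product}
Let $x_b\ge0$, $y=\sum_bx_b\le1$ and $\eta=\sum_bx_b^2$. Then $\prod_b(1-x_b)\le e^{-y}(1-\eta/2)$.
\end{lem}
\begin{IEEEproof}
By Cauchy--Schwarz, $\eta^2\le y\sum_bx_b^3\le\sum_bx_b^3$. Since $1-x\le\exp(-x-x^2/2-x^3/3)$, the product is at most $\exp(-y-\eta/2-\eta^2/3)$. Finally, $\ln(1-\eta/2)\ge-\eta/2-\eta^2/4$ for $0\le\eta\le1$.
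\end{IEEEproof}

Draw one configuration in each block independently according to $u$, and let $W$ be the weight of the union. Lemma~\ref{lem:product} and $e^{-Y_i}\ge1/e$ give
\begin{equation}\label{eq:plain}
\E W\ge\sum_iw_i\Bigl(1-e^{-Y_i}+\frac{H_i}{2e}\Bigr).
\end{equation}
It remains to gain on the items with small $H_i$.

\section{Rounding with Backups for $\delta$A$\gamma$LWDR with $\delta=1$}

In this section the instance is $\gamma$-separated, and each segment $B$ comes with a probability distribution $D_B$ on its configurations. Let
\[
x_{iB}=\Pr_{P\sim D_B}[i\in P],\qquad y_i=\sum_Bx_{iB},\qquad\eta_i=\sum_Bx_{iB}^2 .
\]
We assume that $y_i\le1$ for every item.

\subsection{The Randomized Algorithm}

\begin{algorithm}[H]
\textbf{Input:} A $\gamma$-separated instance and the distributions $D_B$.

\textbf{Output:} A schedule.
\begin{enumerate}
\item For each segment $B$, draw a \emph{primary} $P_B\sim D_B$, a \emph{backup} $Q_B\sim D_B$ and a uniform \emph{priority} $\tau_B\in[0,1]$, all independently.
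\item An item that lies in some primary is \emph{owned} by the segment of smallest priority whose primary contains it. Let $S$ consist of the cells of each $P_B$ whose items $B$ owns.
\item An item $i$ that lies in no primary but in some backup is \emph{offered} to the segment $B$ of largest priority whose backup contains it. Let $t$ be its slot in $Q_B$. Its \emph{profit} is $(w_i-w')^+$, where $w'$ is the weight of the cells of $S$ in slots $t-1,t,t+1$.
\item Take the backup cells of all offered items of positive profit, and the cells of $S$ that are at least two slots away from all of these. Return this set.
\end{enumerate}
\caption{Rounding with backups.}\label{alg:backup}
\end{algorithm}

Let $V$ be $w(S)$ plus the sum of all profits.

\begin{lem}\label{lem:feasible}
Algorithm~\ref{alg:backup} returns a schedule of weight at least $V$.
\end{lem}
\begin{IEEEproof}
Inside a segment $B$, the output consists of a subset of $P_B$ and a subset of $Q_B$ that are at least two slots apart. So the output is a schedule. Its items are distinct. Every discarded cell of $S$ has been subtracted in at least one positive profit.
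\end{IEEEproof}

\subsection{Two Inequalities}

We use the notation
\[
\phi(a)=1-e^{-a},\qquad\psi=0.0637,\qquad
\nu=\int_0^1\tau^3\phi(\tau)\,d\tau=\frac{16}e-\frac{23}4<0.1361 .
\]
The first inequality bounds the profit of an item of weight $w_0$ that is blocked by three items. The set $A_b$ will consist of those blocking items that are supplied by another segment $b$. We assume nothing about correlations inside $A_b$.

\begin{lem}\label{lem:three}
Let $J$ be a set of three elements with weights $w_j\ge0$, let $w_0\ge0$, and let $\Phi(A)=(w_0-w(J\setminus A))^+$ for $A\subseteq J$. Let $A_1,\dots,A_r$ be independent random subsets of $J$ with $\Pr[j\in A_b]\ge p_{jb}\ge0$. Suppose that $p_j:=\sum_bp_{jb}\le h_j$ and $0<h_j\le\tau$ for all $j\in J$. Then
\[
\E\,\Phi\Bigl(\bigcup_bA_b\Bigr)\ge
\Bigl(\prod_{j\in J}\phi(h_j)\Bigr)
\Bigl(w_0-\sum_{j\in J}w_j\frac{h_j-p_j}{h_j}\Bigr)
-\phi(\tau)\sum_{j\in J}w_j\sum_bp_{jb}^2 .
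\]
\end{lem}
\begin{IEEEproof}
Order $J$ by weight, breaking ties arbitrarily. Take independent Bernoulli variables $\xi_{jb}$, with mean $\phi(p_{jb})$ for $1\le b\le r$ and mean $\phi(h_j-p_j)$ for $b=0$. For $b\ge1$, let $A'_b$ consist of the heaviest $j$ with $\xi_{jb}=1$, and let it be empty if there is none. Then $\Pr[A'_b=\{j\}]\le p_{jb}$.

The function $\Phi$ is a nondecreasing convex function of $w(A)$, so it is nondecreasing and supermodular. For every fixed $U\subseteq J$ we therefore have
\[
\E\,\Phi(U\cup A_b)\ge\Phi(U)+\sum_jp_{jb}\bigl(\Phi(U\cup\{j\})-\Phi(U)\bigr)\ge\E\,\Phi(U\cup A'_b).
\]
Replacing the sets one at a time gives $\E\,\Phi(\bigcup_bA_b)\ge\E\,\Phi(A')$, where $A'=\bigcup_bA'_b$.

Let ${\cal F}_j$ be the event that $\xi_{jb}=1$ for some $b\ge0$. These three events are independent and have probabilities $\phi(h_j)$. With ${\cal F}$ their intersection,
\[
\E\,\Phi(A')\ge w_0\Pr[{\cal F}]-\sum_jw_j\Pr[{\cal F},\ j\notin A'].
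\]
The event $\{{\cal F},\ j\notin A'\}$ can occur in two ways.

In the first, $\xi_{jb}=0$ for all $b\ge1$. By the concavity of $\phi$, this has probability
\[
\bigl(\phi(h_j)-\phi(p_j)\bigr)\prod_{k\ne j}\phi(h_k)\le\frac{h_j-p_j}{h_j}\Pr[{\cal F}].
\]
In the second, $\xi_{jb}=\xi_{kb}=1$ for some $b\ge1$ and some $k$ heavier than $j$, and ${\cal F}_l$ holds for the third element $l$. For given $b$ and $k$, this has probability at most $p_{jb}p_{kb}\phi(\tau)$. As $w_j\le w_k$, we have $w_jp_{jb}p_{kb}\le\frac12(w_jp_{jb}^2+w_kp_{kb}^2)$. Each element lies in two of the three pairs, so summing over the pairs gives the last term of the lemma.
\end{IEEEproof}

The second inequality is a calculus estimate, proved in the appendix.

\begin{lem}\label{lem:integral}
Let $s_1,s_2,s_3\in(0,1]$ and $\rho=\sum_j(1/s_j-1)$. Then
\[
\int_0^1\tau\prod_{j=1}^3\phi(\tau s_j)\,d\tau\ge\psi\bigl(1-\tfrac12\sqrt\rho\bigr)^+ .
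\]
\end{lem}

\subsection{The Expected Profit}

For a slot $t$ of $B$, let $z_{it}$ be the probability that a sample of $D_B$ carries $i$ in slot $t$. Then $\sum_{t\in B}z_{it}=x_{iB}$ and $\sum_iz_{it}\le1$. Define
\[
\pi_i=\prod_B(1-x_{iB}),\qquad a_i=\min\{\pi_i,1/e\},
\]
and, for distinct items $i$ and $j$,
\[
c_{ij}=\sum_B\Pr[i\in P_B,\ j\in P_B],\qquad\mu_{ijB}=\Pr[i\notin P_B,\ j\in P_B].
\]
These definitions, and the fact that a configuration has at most $\gamma$ items, give
\begin{equation}\label{eq:budget}
\sum_B\mu_{ijB}=y_j-c_{ij}\le1-c_{ij},\qquad\sum_{j\ne i}c_{ij}\le(\gamma-1)y_i .
\end{equation}

A \textbf{candidate} is a tuple $(B,t,i,P)$ in which $t$ is a slot of $B$, $P$ is a configuration of $B$ with $i\notin P$, and the \textbf{mass} $q=z_{it}D_B(P)$ is positive. Its profit is the profit of $i$ if $P_B=P$, the backup $Q_B$ carries $i$ in slot $t$, and $i$ is offered to $B$. Otherwise its profit is zero. The profits of all candidates add up to $V-w(S)$.

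For a candidate, let $J$ be the set of items of $P$ in slots $t-1,t,t+1$, and put
\[
\rho=\sum_{j\in J}\frac{c_{ij}}{1-c_{ij}},\qquad\beta=\psi\bigl(1-\tfrac12\sqrt\rho\bigr)^+ .
\]
The denominators are positive, because $1-c_{ij}\ge\mu_{ijB}\ge D_B(P)$.

\begin{lem}\label{lem:candidate}
The expected profit of a candidate $(B,t,i,P)$ is at least
\[
q\,a_i\Bigl(\beta w_i-\sum_{j\in J}w_j\bigl(\psi(1-y_j+x_{jB})+\nu\eta_j\bigr)\Bigr).
\]
\end{lem}
\begin{IEEEproof}
We may assume $a_i>0$. With probability $q$, we have $P_B=P$ and $Q_B$ carries $i$ in slot $t$. Condition on this and on $\tau_B=\tau>0$.

For $B'\ne B$, let ${\cal E}_{B'}$ be the event that $i\notin P_{B'}$ and that $i\notin Q_{B'}$ or $\tau_{B'}<\tau$. Item $i$ is offered to $B$ exactly when all these events hold. This has probability
\[
\prod_{B'\ne B}(1-x_{iB'})\bigl(1-(1-\tau)x_{iB'}\bigr)\ge\pi_i\bigl(1-(1-\tau)y_i\bigr)\ge a_i\tau .
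\]
Condition on these events too, and let $\Lambda(\tau)\ge0$ be the conditional expected profit. The expected profit of the candidate is then at least $qa_iI$, where $I=\int_0^1\tau\Lambda(\tau)\,d\tau$.

Let $A_{B'}=J\cap P_{B'}$ if $\tau_{B'}<\tau$, and $A_{B'}=\emptyset$ otherwise. An item of $J$ is owned by $B$ exactly when it lies in no $A_{B'}$. So the profit is $\Phi(\bigcup_{B'}A_{B'})$ with $w_0=w_i$. The sets $A_{B'}$ remain independent, because ${\cal E}_{B'}$ concerns only $B'$. The event $\{j\in P_{B'},\ i\notin P_{B'},\ \tau_{B'}<\tau\}$ implies ${\cal E}_{B'}$. Hence $j\in A_{B'}$ has conditional probability at least $p_{jB'}:=\tau\mu_{ijB'}$.

Put $s_j=1-c_{ij}$, $h_j=\tau s_j$ and $d_j=1-y_j+x_{jB}$. By \eqref{eq:budget},
\[
0\le h_j-p_j=\tau(1-y_j+\mu_{ijB})\le\tau d_j,\qquad\sum_{B'\ne B}p_{jB'}^2\le\tau^2\eta_j .
\]
If $|J|<3$, pad $J$ with dummy elements that have weight $0$, $s_j=1$ and $p_{jB'}=0$. Apply Lemma~\ref{lem:three}, multiply by $\tau$ and integrate. With $\Psi=\int_0^1\tau\prod_j\phi(\tau s_j)\,d\tau>0$, we obtain
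\[
I\ge\Psi\Bigl(w_i-\sum_jw_j\frac{d_j}{s_j}\Bigr)-\nu\sum_jw_j\eta_j .
\]
By Lemma~\ref{lem:integral}, $0\le\beta/\Psi\le1$. Since $I\ge0$, it follows that
\[
I\ge\frac\beta\Psi\,I\ge\beta w_i-\sum_jw_jd_j\frac\beta{s_j}-\nu\sum_jw_j\eta_j .
\]
Finally $\beta/s_j\le\psi$, because $1/s_j\le1+\rho$ and
$(1+\rho)(1-\frac12\sqrt\rho)=1-\frac12\sqrt\rho\,(1-\sqrt\rho)^2\le1$.
\end{IEEEproof}

The next lemma is where we use that the segments are short.

\begin{lem}\label{lem:correlation}
Let $b_i$ be the sum of $q\beta$ over the candidates with item $i$. Then
\[
\psi\Bigl(y_i-\eta_i-\tfrac12\sqrt{(\gamma-1)\eta_iy_i}\Bigr)\le b_i\le\psi .
\]
\end{lem}
\begin{IEEEproof}
Sums without an index run over these candidates. We have $\sum q=\sum_Bx_{iB}(1-x_{iB})=y_i-\eta_i$, which gives the upper bound. Also $\sum qx_{iB}\le\eta_i$. Using $\sum_{t\in B}z_{it}/x_{iB}=1$ and then both parts of \eqref{eq:budget},
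\[
\sum\frac{q\rho}{x_{iB}}
\le\sum_{j\ne i:\,c_{ij}<1}\frac{c_{ij}}{1-c_{ij}}\sum_B\mu_{ijB}
\le\sum_{j\ne i}c_{ij}\le(\gamma-1)y_i .
\]
By Cauchy--Schwarz, $\sum q\sqrt\rho\le\sqrt{(\gamma-1)\eta_iy_i}$. The lower bound follows.
\end{IEEEproof}

\begin{thm}\label{thm:backup}
If all segments have at most $\gamma$ slots and $y_i\le1$ for all $i$, then Algorithm~\ref{alg:backup} satisfies
\[
\E V\ge\sum_iw_i\Bigl[1-e^{-y_i}+\frac1e\Bigl(\psi y_i-3\psi y_i(1-y_i)
-\frac\psi2\sqrt{(\gamma-1)\eta_iy_i}-0.195\,\eta_i\Bigr)\Bigr].
\]
\end{thm}
\begin{IEEEproof}
We have $\E\,w(S)=\sum_iw_i(1-\pi_i)$. Add to this the bounds of Lemma~\ref{lem:candidate} for all candidates.

Consider the negative terms first. We have $a_i\le1/e$ and $\sum_iz_{it}\le1$, and an item of $P$ belongs to $J$ for at most three slots $t$. So the total coefficient with which $w_j$ is subtracted is at most
\[
\frac3e\sum_Bx_{jB}\bigl(\psi(1-y_j+x_{jB})+\nu\eta_j\bigr)
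\le\frac3e\bigl(\psi y_j(1-y_j)+(\psi+\nu)\eta_j\bigr).
\]
The remaining coefficient of $w_i$ is $1-\pi_i+b_i\min\{\pi_i,1/e\}$. This expression is nonincreasing in $\pi_i$, as $b_i\le1$. By Lemma~\ref{lem:product}, it is at least
\[
1-e^{-y_i}+\frac{\eta_i}{2e}+\frac{b_i}e\Bigl(1-\frac{\eta_i}2\Bigr)
\ge1-e^{-y_i}+\frac1e\Bigl(\frac{\eta_i}2+b_i-\frac{\psi\eta_i}2\Bigr).
\]
Now substitute the lower bound of Lemma~\ref{lem:correlation}. The terms linear in $\eta_i$ add up to $-\frac1e(\frac92\psi+3\nu-\frac12)\eta_i$, and $\frac92\psi+3\nu-\frac12<0.195$.
\end{IEEEproof}

\section{A Factor-$0.635$ Approximation Algorithm for $\delta$ALWDR}

\subsection{The Randomized Algorithm}

We apply both roundings to the same solution of LP~\eqref{eq:LP}.

\begin{algorithm}[H]
\textbf{Input:} A one-antenna instance.

\textbf{Output:} A schedule.
\begin{enumerate}
\item Compute the blocks and the solution $u$ of Section II.
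\item Round the blocks independently, which gives a schedule of weight $W$.
\item For each block $G$ independently, choose a uniform residue class modulo $66$ and vacate its slots in $G$. This divides $G$ into segments of at most $65$ slots. For each such segment $B$, let $D_B$ be the distribution of the restriction to $B$ of a configuration drawn according to $u_{G,\cdot}$.
\item Run Algorithm~\ref{alg:backup} with these distributions, which gives a schedule of weight at least $V$.
\item Return the heavier of the two schedules.
\end{enumerate}
\caption{The better of two roundings.}\label{alg:main}
\end{algorithm}

\begin{lem}\label{lem:mix}
$0.7\,\E W+0.3\,\E V\ge0.635\,\OPT$.
\end{lem}
\begin{IEEEproof}
For every outcome of Step 3, we have $y_i\le Y_i\le1$ and $\eta_i\le H_i$. With $\gamma=65$, the AM--GM inequality gives
\[
\frac\psi2\sqrt{(\gamma-1)\eta_iy_i}=4\psi\sqrt{\eta_iy_i}
\le0.27\psi y_i+\frac{4\psi}{0.27}\eta_i\le0.27\psi y_i+0.944H_i .
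\]
So the bracket in Theorem~\ref{thm:backup} is at least
\[
1-e^{-y_i}+\frac\psi e\bigl(0.73y_i-3y_i(1-y_i)\bigr)-\frac{1.139}eH_i .
\]
We now average over Step 3. The part of $X_{iG}$ that falls in the vacated slots lies in $[0,X_{iG}]$ and has mean $X_{iG}/66$. Its variance is thus at most $X_{iG}^2/66$. The blocks are independent, so with $\kappa=\frac{65}{66}$ we have $\E y_i=\kappa Y_i$ and $\Var\,y_i\le H_i/66$. Taylor's formula and Jensen's inequality give, respectively,
\[
\E e^{-y_i}\le e^{-\kappa Y_i}+\frac{H_i}{132},\qquad\E[y_i(1-y_i)]\le\kappa Y_i(1-\kappa Y_i).
\]
Since $1.139+\frac e{132}<1.16$, we get
\begin{equation}\label{eq:second}
\E V\ge\sum_iw_i\Bigl[1-e^{-\kappa Y_i}+\frac\psi e\,\kappa Y_i\bigl(0.73-3(1-\kappa Y_i)\bigr)-\frac{1.16}eH_i\Bigr].
\end{equation}

Add $0.7$ times \eqref{eq:plain} to $0.3$ times \eqref{eq:second}. The coefficient of $H_i/e$ is $0.35-0.348>0$, so these terms may be dropped. What remains is $\sum_iw_iF(Y_i)$, where
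\[
F(Y)=0.7(1-e^{-Y})+0.3\Bigl[1-e^{-\kappa Y}+\frac\psi e\,\kappa Y\bigl(0.73-3(1-\kappa Y)\bigr)\Bigr].
\]
We have $F(0)=0$, and $F''\le(-0.7+1.8\psi)/e<0$ on $[0,1]$. Hence $F(Y)\ge YF(1)$ there. Moreover,
\begin{align*}
F(1)&=1-\frac1e+\frac{0.3}e\Bigl[\psi\cdot\frac{65}{66}\Bigl(0.73-\frac3{66}\Bigr)-\bigl(e^{1/66}-1\bigr)\Bigr]\\
&>0.63212+0.11036\,(0.04294-0.01527)>0.63517 .
\end{align*}
The lemma follows from \eqref{eq:LPvalue}, because $0.63517\cdot0.9998>0.635$.
\end{IEEEproof}

\subsection{Derandomization}

\begin{lem}\label{lem:derand}
Schedules of weight at least $\E W$ and at least $\E V$ can be found in deterministic polynomial time.
\end{lem}
\begin{IEEEproof}
We use conditional expectations. For $W$, fix the blocks one by one. At each stage, the probability of missing an item is an explicit product over the blocks.

The value $V$ depends on the priorities only through the order that they induce. Fix, one at a time, the residue classes, then the primaries and backups, and then the order of the segments from the smallest priority upwards. Each choice has polynomially many outcomes, so it suffices to compute the conditional expectation of $V$. The term $w(S)$ is handled like $W$.

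For the profits, enumerate a block, its residue class and a candidate $(B,t,i,P)$ in it. By inclusion--exclusion over the subsets $J'\subseteq J$, we need only probabilities of the following event: $i$ is offered to $B$, and no primary of smaller priority contains an item of $J'$. Given $\tau_B=\tau$ and the residue classes, this is an intersection of independent events, one for each other segment. Each has probability affine in $\tau$. We can average over the unfixed residue classes block by block, since they are independent. The result is an explicit polynomial in $\tau$ with rational coefficients, which we integrate exactly.

Once an initial part of the order is fixed, its segments precede all the others, whose order is still given by independent uniform priorities. The same computation applies, and no integration is needed if $B$ is in the fixed part.
\end{IEEEproof}

Proposition~\ref{prop:one} and Lemmas~\ref{lem:mix} and~\ref{lem:derand} give the first main result.

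\begin{thm}\label{thm:main}
$\delta$ALWDR, with $\delta$ part of the input and arbitrary nonnegative weights, has a deterministic polynomial-time approximation algorithm of ratio $0.635>1-\frac1e$.
\end{thm}

\section{An Improved Approximation Algorithm for Many Antennae}

We return to the original instance and treat the antennae as a shared resource. Let $K=\lceil\delta^{1/3}\rceil$. We assume $\delta\ge220K$. This excludes only finitely many values of $\delta$, for which the bound $\frac34-O(\delta^{-1/3})$ is trivial.

\subsection{An LP Formula with Matching Constraints}

A set of cells \textbf{touches} $t\in\{0,\dots,T\}$ if it has a cell in slot $t$ or $t+1$.

\begin{lem}\label{lem:intervals}
Let $S$ be a set of cells. Suppose that for every $t$, at most $\delta$ channels have a cell of $S$ in slot $t$ or $t+1$. Then $S$ can be split into $\delta$ schedules in polynomial time.
\end{lem}
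\begin{IEEEproof}
Represent a maximal stretch of $S$ on one channel, in slots $a,\dots,b$, by the integer interval $[a-1,b]$ of the indices that it touches. Intervals from the same channel are disjoint, so each index lies in at most $\delta$ intervals. Greedy coloring splits the intervals into $\delta$ families of disjoint intervals. Two stretches with disjoint intervals have an unused slot between them, so each family is a schedule.
\end{IEEEproof}

A \textbf{run} is a nonempty set of at most $K$ cells that lie in consecutive slots of one channel and carry distinct items. A \textbf{piece} is a run of one or two cells. Build a multigraph $\Gamma$ with a vertex for each item and an edge for each piece. A two-cell piece joins its two items, and a one-cell piece joins its item to a new private vertex. A matching of $\Gamma$ is then a set of pieces with no repeated item.

For $b\in\{0,1\}$, let $\sigma_b(R)$ be the set of pieces obtained by cutting the run $R$ between slots $t$ and $t+1$ for every $t\equiv b\pmod2$. With a variable $x_R\ge0$ for each run, consider the LP
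\begin{equation}\label{eq:runLP}
\begin{aligned}
\max\quad&\sum_Rw(R)x_R\\
\text{s.t.}\quad&\sum_{R\ni i}x_R\le1\quad\forall i,\qquad
\sum_{R\text{ touches }t}x_R\le\delta\quad\forall t,\\
&f:=\tfrac12\sum_Rx_R\bigl(\mathbf1_{\sigma_0(R)}+\mathbf1_{\sigma_1(R)}\bigr)
\text{ lies in the matching polytope of }\Gamma .
\end{aligned}
\end{equation}
There are at most $mTK$ variables. The matching polytope has a polynomial-time separation algorithm \cite{PR}. By the ellipsoid method \cite{GLS}, we can therefore solve the LP in polynomial time. We can also write any rational point of that polytope as a convex combination of at most $|E(\Gamma)|+1$ matchings in polynomial time. Let $x$ be an optimal solution and $Z$ its value.

\begin{lem}\label{lem:runvalue}
$Z\ge(1-\frac1{K+1})\OPT$.
\end{lem}
\begin{IEEEproof}
Take an optimal solution that downloads each item at most once. Delete its lightest residue class of slots modulo $K+1$, and break each schedule into maximal runs. Set $x_R=1$ for these runs. Each antenna has at most one run touching any given $t$. For each $b$, the pieces in the sets $\sigma_b(R)$ form a matching, so $f$ is an average of two matchings.
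\end{IEEEproof}

\subsection{Rounding a Fractional Matching}

\begin{lem}\label{lem:matching}
Let $g$ be a rational point of the matching polytope of $\Gamma$, and let $E_t$ be the set of pieces touching $t$. In polynomial time one can find a matching $M$ in the support of $g$ such that
\[
w(M)\ge\Bigl(1-\frac2K\Bigr)\sum_pw(p)g_p,\qquad|M\cap E_t|\le g(E_t)+108K+1\quad\forall t .
\]
\end{lem}
\begin{IEEEproof}
Call $|M\cap E_t|$ the load of $M$ at $t$. Let $r=|E(\Gamma)|$, and let $2^h$ be the least power of two that is at least $r(r+1)$. Decompose $g$ into at most $r+1$ matchings. Round the coefficients down to multiples of $2^{-h}$, and give the remainder to the heaviest matching. This yields a list of $2^h$ matchings. Its average weight is at least that of $g$, and its average load at $t$ is at most $g(E_t)+1$.

For $k=h,\dots,1$, we turn the list of $2^k$ matchings into a list of $2^{k-1}$. Let $\ell=Kk^2$, and pair up the matchings. For a pair $M,M'$, traverse each path or cycle of $M\triangle M'$, and delete the lightest edge from each successive complete group of $\ell$ edges. This removes at most a $1/\ell$ fraction of the weight, and each remaining component has fewer than $3\ell$ edges. The pair will be replaced by $M\cap M'$ together with, for each component $C$, either its $M$-edges ($v_C=1$) or its $M'$-edges ($v_C=0$). Every such choice is a matching.

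The total weight and the total loads of the new list are affine in the variables $v_C$ of all the pairs. At $v_C=\frac12$, the weight is at least $\frac12(1-1/\ell)$ times the old total, and each load is at most half the old total. A piece touches at most three indices. So the absolute values of the coefficients of one variable, over all loads, sum to at most $9\ell$.

Start from $v_C=\frac12$. Call a load \emph{active} if the absolute values of its coefficients on the currently fractional variables sum to more than $9\ell$. While fractional variables remain, they outnumber the active loads. So we can move them along a line that preserves all active loads, in a direction that does not decrease the weight, until one more becomes integral. Repeat this until all are integral. A load changes only after it becomes inactive, and hence by at most $9\ell$.

The average weight of the list is therefore multiplied by at least $1-1/(Kk^2)$, and each average load grows by at most $9Kk^2/2^{k-1}$. The lemma follows from $\sum_{k\ge1}k^{-2}<2$ and $\sum_{k\ge1}k^2/2^{k-1}=12$.
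\end{IEEEproof}

\subsection{The Randomized Algorithm}

\begin{algorithm}[H]
\textbf{Input:} An instance of $\delta$ALWDR and the solution $x,f$ of LP~\eqref{eq:runLP}.

\textbf{Output:} $\delta$ schedules.
\begin{enumerate}
\item Run independent Poisson processes on $[0,\ln2]$. Copies of each run $R$ arrive at rate $x_R$. Dummies containing only item $i$, and no cell, arrive at rate $1-\sum_{R\ni i}x_R$.
\item Each item is owned by the first arrival containing it, and is \emph{free} if there is none. The \emph{fragment} of an arriving run consists of its cells whose items it owns.
\item For a piece $p$, let $q_p$ be the probability that all its items are free. Put $g_p=f_p/(4q_p)$ if they are all free, and $g_p=0$ otherwise.
\item Let $F_t$ be the number of fragments touching $t$. Put $N_t=F_t+g(E_t)$, $\delta'=\delta-110K$ and $\theta_t=\delta'/\max\{\delta',N_t\}$.
\item For each $t$, choose $\lceil\theta_tF_t\rceil$ of those $F_t$ fragments uniformly at random, and delete the cells in slots $t,t+1$ from the others. Put $g'_p=g_p\min\{\theta_t:p\in E_t\}$.
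\item Apply Lemma~\ref{lem:matching} to $g'$. Split the cells of the remaining fragments and of the matched pieces into schedules by Lemma~\ref{lem:intervals}.
\end{enumerate}
\caption{Poisson sampling followed by a matching.}\label{alg:many}
\end{algorithm}

Only the first arrival of each run or dummy matters, so the algorithm takes polynomial time. We analyze it with exact real numbers. Sampling with polynomially many bits, and rounding $g'$ down to rationals, makes the additional expected loss smaller than $\OPT/\delta$.

The arrivals containing a given item have total rate $1$. Hence $q_p\ge e^{-2\ln2}=\frac14$, and so $0\le g'\le g\le f$. Thus $g$ and $g'$ lie in the matching polytope. After Step 6, the number of fragments and pieces touching $t$ is at most
\[
\lceil\theta_tF_t\rceil+\theta_tg(E_t)+108K+1\le\delta'+108K+2\le\delta .
\]
Each of them lies on one channel, so the output is feasible. No item occurs twice, since the matched pieces use only free items.

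We use two standard facts about a Poisson process $\omega$ with finite intensity measure $\lambda$ \cite[Theorems 4.1 and 18.7]{LP}. They are the Mecke equation and the Poincar\'e inequality:
\[
\E\sum_{\zeta\in\omega}h(\zeta,\omega)=\int\E\,h(\zeta,\omega+\zeta)\,\lambda(d\zeta),\qquad
\Var\,N\le\int\E\bigl(N(\omega+\zeta)-N(\omega)\bigr)^2\lambda(d\zeta).
\]
Here $h$ is nonnegative and measurable, and $N$ is square integrable.

\begin{lem}\label{lem:mean}
Before Step 5, the fragments have expected weight $Z/2$ and $g$ has expected weight $Z/4$. Moreover, $\E N_t\le\delta$ for every $t$.
\end{lem}
\begin{IEEEproof}
A run arriving at time $\tau$ owns a given one of its items with probability $e^{-\tau}$, and $\int_0^{\ln2}e^{-\tau}d\tau=\frac12$. Also $\E g_p=f_p/4$ and $\sum_pw(p)f_p=Z$. This proves the first statement.

For the second, we show that each run $R$ touching $t$ contributes at most $x_R$ to $\E N_t$. Other runs contribute nothing. If $R$ has one cell in slots $t,t+1$, its fragments contribute $\frac12x_R$ and its pieces contribute $\frac14x_R$.

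Suppose that $R$ has two cells there. A copy arriving at time $\tau$ owns both items with probability at least $e^{-2\tau}$. So its fragments contribute at most
\[
x_R\int_0^{\ln2}\bigl(2e^{-\tau}-e^{-2\tau}\bigr)d\tau=\tfrac58x_R .
\]
One of $\sigma_0(R),\sigma_1(R)$ has one piece touching $t$, and the other has two. So the pieces contribute $\frac14\cdot\frac32x_R=\frac38x_R$.
\end{IEEEproof}

\begin{lem}\label{lem:variance}
Adding one arrival changes $N_t$ by at most $K$, and $\Var\,N_t\le3K\delta$.
\end{lem}
\begin{IEEEproof}
Let $n_i=1$ if a fragment carries item $i$ in slot $t$ or $t+1$. Otherwise let $n_i=\sum_{p\in E_t:\,i\in p}g_p$. Then $n_i\le1$ and $\sum_in_i\le2N_t$.

Add an arrival with item set $A$, where $|A|\le K$. It creates at most one fragment touching $t$, and only if it is a run touching $t$. The old fragments and pieces lose at most $\sum_{i\in A}n_i\le K$ of their contribution to $N_t$. So the change is at most $K$ in absolute value, and its square is at most
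\[
\mathbf1[\text{the arrival is a run touching }t]+K\sum_{i\in A}n_i .
\]
The runs touching $t$ have total rate at most $\delta$, each item has total rate $1$, and $\ln2<1$. The Poincar\'e inequality gives $\Var\,N_t\le\delta+2K\,\E N_t\le3K\delta$.
\end{IEEEproof}

\begin{thm}\label{thm:many}
$\delta$ALWDR with arbitrary nonnegative weights has a randomized polynomial-time algorithm whose output has expected weight at least $(\frac34-C\delta^{-1/3})\OPT$, where $C$ is an absolute constant.
\end{thm}
\begin{IEEEproof}
We bound the loss in Step 5. Since the weights are arbitrary, we do this conditionally for each cell and each piece.

Let $U$ be a set of possible arrivals with $\lambda(U)\le2$. Conditioned on having no arrival in $U$, the process is distributed as $\omega\setminus U$. Let $\omega'$ be $\omega\setminus U$, with at most one fixed arrival added. By Lemma~\ref{lem:variance},
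\[
N_t(\omega')\le N_t(\omega)+K(|\omega\cap U|+1).
\]
Lemmas~\ref{lem:mean} and~\ref{lem:variance} give $\E(N_t(\omega)-\delta)^+\le\sqrt{3K\delta}$. Also $1-\theta_t\le(N_t-\delta')^+/\delta'$ and $\delta'\ge\delta/2$. Hence
\begin{equation}\label{eq:loss}
\E\bigl[1-\theta_t(\omega')\bigr]\le\varepsilon:=\frac2\delta\bigl(\sqrt{3K\delta}+113K\bigr)=O(\delta^{-1/3}).
\end{equation}

A run arriving at time $\tau$ owns its item $i$ exactly when there is no arrival containing $i$ before $\tau$. This is a condition of the above kind. The cell of $i$ touches two indices $t$, and is deleted at each with probability at most $1-\theta_t$. By the Mecke equation and \eqref{eq:loss}, the fragments keep expected weight at least $(1-2\varepsilon)Z/2$.

The condition that all items of a piece $p$ are free is of the same kind, and $p$ touches at most three indices. So $\E g'_p\ge(1-3\varepsilon)f_p/4$.

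Step 5 thus leaves expected weight at least $(\frac34-2\varepsilon)Z$. By Lemmas~\ref{lem:matching} and~\ref{lem:mean}, Step 6 loses at most $Z/(2K)$ in expectation. Lemma~\ref{lem:runvalue} and $K\ge\delta^{1/3}$ finish the proof.
\end{IEEEproof}

\section{Hardness of Approximation for Many Antennae}

In \cite{GSZ}, 3-dimensional matching (3DM) is used to prove ${\cal NP}$-completeness. A variant of that reduction shows that $\frac34$ cannot be replaced by $1$ in Theorem~\ref{thm:many}, under the usual complexity assumptions. We use the following theorem of Petrank \cite{Petrank}. There is a constant $\alpha>0$ such that, for 3DM with three parts of size $k$, it is ${\cal NP}$-hard to distinguish instances with a perfect matching from instances in which every matching has at most $(1-\alpha)k$ triples.

\begin{prop}
For every fixed $\delta_0$, it is ${\cal NP}$-hard to achieve a ratio greater than $1-\alpha/3$ on instances of $\delta$ALWDR with $\delta\ge\delta_0$, where $\delta$ is part of the input. This holds even for $T=3$ and unit weights.
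\end{prop}
\begin{IEEEproof}
We may assume $k\ge\delta_0$, as smaller instances can be solved by enumeration. Broadcast each triple on its own channel in slots $1,2,3$, and let $\delta=k$. A perfect matching gives weight $3k$.

Conversely, in any solution, credit each downloaded item to one antenna that downloads it. An antenna credited with three items stays on one channel, and such antennae give disjoint triples. If there are at most $(1-\alpha)k$ of them, the weight is at most $3k-\alpha k$.
\end{IEEEproof}

\section{Conclusion}

We proved that $\delta$ALWDR can be approximated within $0.635$ for every $\delta$, and within $\frac34-O(\delta^{-1/3})$ in expectation. Both algorithms reuse the listening time that independent rounding spends on duplicates. We have no reason to think that $0.635$ is tight. It remains open whether ratio $\frac34$ is attainable with one antenna, and whether $1-\frac1e$ can be beaten for every $\delta$ with a practical running time.

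\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:one}}

\begin{IEEEproof}
Place $\delta$ copies of the broadcast program one after another, with the same items and with a vacant slot between consecutive copies. A schedule for the new instance is exactly a choice of one schedule in each copy, and it downloads the same set of items as those $\delta$ schedules. The new instance has polynomial size because $\delta\le m$.
\end{IEEEproof}

\subsection*{Proof of Lemma~\ref{lem:integral}}

\begin{IEEEproof}
We first show that
\begin{equation}\label{eq:sqrt}
(1+v)^{-3}\ge1-1.04\sqrt v\qquad(v\ge0).
\end{equation}
The function $(1-z^{-3})/\sqrt{z-1}$ is positive on $(1,\infty)$ and tends to $0$ at both ends. At its maximum, $1-z^{-3}=6(z-1)z^{-4}$, that is, $z^3+z^2+z=6$. So $1.38<z<1.39$, and the maximum is $6\sqrt{z-1}/z^4<6\sqrt{0.39}/1.38^4<1.04$. Taking $z=1+v$ proves \eqref{eq:sqrt}.

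The function $1/\phi(a)-1/a$ is increasing for $a>0$, as its derivative is $a^{-2}-(2\sinh(a/2))^{-2}>0$. Hence
\[
\frac1{\phi(\tau s_j)}\le\frac1{\phi(\tau)}+\frac{1/s_j-1}\tau .
\]
By the AM--GM inequality and \eqref{eq:sqrt},
\[
\prod_{j=1}^3\phi(\tau s_j)\ge\phi(\tau)^3\Bigl(1+\frac{\rho\,\phi(\tau)}{3\tau}\Bigr)^{-3}
\ge\phi(\tau)^3\Bigl(1-1.04\sqrt{\frac{\rho\,\phi(\tau)}{3\tau}}\Bigr).
\]
Direct integration gives
\begin{align*}
I_0&:=\int_0^1\tau\phi(\tau)^3d\tau=-\frac{67}{36}+\frac6e-\frac9{4e^2}+\frac4{9e^3}>0.06378,\\
I_1&:=\int_0^1\phi(\tau)^4d\tau=1-\sum_{k=1}^4\frac{(1-1/e)^k}k<0.04399 .
\end{align*}
By Cauchy--Schwarz, $\int_0^1\tau\phi(\tau)^3\sqrt{\phi(\tau)/\tau}\,d\tau\le\sqrt{I_0I_1}$. So the integral in the lemma is at least
\[
I_0\Bigl(1-1.04\sqrt{\frac{I_1}{3I_0}}\,\sqrt\rho\Bigr)\ge I_0\bigl(1-\tfrac12\sqrt\rho\bigr),
\]
where we used $I_1/I_0<0.69$ and $1.04\sqrt{0.23}<\frac12$. The integral is also nonnegative, and $I_0>\psi$.
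\end{IEEEproof}

\end{document}
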